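\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\A}{\bm{A}}
\newcommand{\D}{\bm{D}}
\newcommand{\Er}{\bm{E}}
\newcommand{\G}{\bm{G}}
\newcommand{\I}{\bm{I}}
\newcommand{\M}{\bm{M}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\R}{\bm{R}}
\newcommand{\T}{\bm{T}}
\newcommand{\W}{\bm{W}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On a short proof of descent for group-sparse autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Theodosis, Tolooshams, Tankala, Tasissa, and Ba showed that an aligned gradient step of a shallow group-sparse autoencoder contracts the distance to the generating matrix, up to an additive error. We give a short, self-contained proof of this theorem, with the same learning rates, contraction factor, and error term. The analysis has three steps: one estimate on positive semidefinite matrices bounds all interactions between groups, the triangle inequality gives alignment, and convexity gives descent. The original work also asserts that its alignment hypothesis follows from the generative model. We show that this is false with the error term stated there, and we prove it with a corrected one. Finally, for generating matrices of bounded spectral norm, we show that orthonormalized updates recover the generating subspaces to the originally stated accuracy, with a constant bias and no alignment hypothesis.
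\end{abstract}

\section{Introduction}
\label{sec:intro}

When a network is derived from a generative model, one can ask whether training finds the parameters of that model. Autoencoders built by unfolding a sparse coding algorithm \citep{GL10} are a natural test case, since their weights play the role of a dictionary. Under a \emph{group-sparse} prior \citep{YL06,EKB10} this dictionary is divided into blocks, and each observation draws on only a few of them.

The usual route to a guarantee is due to \citet{AGM15}: compute the expected update, show that it correlates with the current error, and deduce a contraction. For sparse autoencoders with tied weights, \citet{RMB18} studied a proxy for the gradient, and \citet{NWH19} obtained linear convergence to a neighborhood. \citet{TTT21} carried the approach over to groups, and their Theorem~2 is the subject of this note. Later work has analyzed unfolded encoders under ordinary sparsity \citep{TB22}, used block-sparse autoencoders for interpretability \citep{Fel26}, and described the global minimizers of a group-gated model with a single feature \citep{DM26}. We are not aware of a second proof of the group-sparse theorem.

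Most of the original argument is spent expanding the gradient over pairs and triples of groups and estimating the pieces. We therefore ask: \emph{can descent be proved without this expansion?} It can, and our contributions are the following.

\textbf{One bound for all cross-terms.} We treat the other active groups together, as two positive semidefinite matrices. This gives the expected gradient from pairwise support probabilities alone (Proposition~\ref{prop:grad}), and its alignment follows at once (Theorem~\ref{thm:align}).

\textbf{Descent by convexity.} We prove the main theorem of \citet{TTT21} as it is stated there, with alignment among its hypotheses and with no loss in any constant (Theorem~\ref{thm:main}).

\textbf{The role of the alignment hypothesis.} Deleting that hypothesis makes the original statement false (Section~\ref{sec:examples}), so our Theorem~\ref{thm:align} necessarily has a different error term from theirs. The original accuracy is nevertheless attained by the \emph{subspaces} that the groups span, provided the generating matrix has bounded spectral norm (Theorem~\ref{thm:sub}).

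Bold capitals are matrices and bold lowercase letters are vectors. We write $\norm{\cdot}_2$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Also, $(t)_+=\max(t,0)$ and $[\Gamma]=\{1,\dots,\Gamma\}$.

\section{Group-sparse models and their dictionaries}
\label{sec:model}

\subsection{Generative model}
The generating matrix $\A^*=[\A_1^*\cdots\A_\Gamma^*]$ consists of $\Gamma$ groups $\A_h^*\in\mathbb{R}^{n\times d}$. An observation is
\[
\bm y=\sum_{h\in S}\A_h^*\bm x_h^*,
\]
where the support $S\subset[\Gamma]$ and the codes $\bm x_h^*\in\mathbb{R}^d$ are random. The block coherence is $\mu_B=\max_{g\ne h}\frac1d\norm{\A_g^{*T}\A_h^*}_2$. The weights $\A=[\A_1\cdots\A_\Gamma]$ have the same shape as $\A^*$, and every group of either matrix has orthonormal columns.\footnote{\citet{TTT21} take $\A_h^*$ normalized with $\norm{\A_h^*}_2=1$, and unit columns with unit spectral norm are orthonormal. Theorem~\ref{thm:main} does not depend on this reading; see the remark after its proof.}

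\subsection{Distance between groups}
Let $\Q_h=\I-\A_h^*\A_h^{*T}$ be the projection away from the $h$-th generating subspace, and set
\[
\M_h=\A_h^T\A_h^*,\qquad \D_h=\Q_h\A_h,\qquad \Delta=\max_h\norm{\D_h}_2 .
\]
Thus $\Delta$ is the sine of the largest principal angle between a learned subspace and its target. We have $\norm{\M_h}_2\le1$, and the orthogonal decomposition $\A_h=\A_h^*\M_h^T+\D_h$ gives
\begin{equation}
\label{eq:basic}
\M_h\M_h^T=\I-\D_h^T\D_h,
\qquad
\norm{\A_h^T\bm z}_2\le\norm{\A_h^{*T}\bm z}_2+\Delta\norm{\bm z}_2\quad(\bm z\in\mathbb{R}^n).
\end{equation}

\section{Shallow autoencoders and descent}
\label{sec:descent}

\subsection{Architecture and update}
The encoder applies $\sigma_\lambda(\bm w)=(1-\lambda/\norm{\bm w}_2)_+\bm w$ to each $\A_h^T\bm y$. The loss is $\frac12\norm{\bm z}_2^2$, with residual $\bm z=\bm y-\sum_h\A_h\sigma_\lambda(\A_h^T\bm y)$. By the product rule, its gradient in $\A_g$ is
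\[
-\bm z\,\sigma_\lambda(\A_g^T\bm y)^T-\bm y\bm z^T\A_g\bm J_g ,
\]
where $\bm J_g$ is the Jacobian of $\sigma_\lambda$ at $\A_g^T\bm y$.

An active group is scaled by $\tau_h=1-\lambda/\norm{\A_h^T\bm y}_2$. \citet{TTT21} adopt two conventions: $\bm J_g$ is replaced by $\tau_g\I$, and the $\tau_h\in(0,1]$ are held fixed when expectations are taken. The second is built into their theorem, whose rate is a function of $\tau_g$. We keep both. For $U\subset[\Gamma]$ let
\[
\T_U=\sum_{h\in U}\tau_h\A_h\A_h^T,\qquad \Sg_U=\sum_{h\in U}\A_h^*\A_h^{*T}.
\]
When the encoder finds the support, $\bm z=(\I-\T_S)\bm y$. The \emph{expected gradient} is accordingly defined as
\begin{equation}
\label{eq:G}
\G_g=-\tau_g\,\E\Big[\mathbf 1_{g\in S}\big((\I-\T_S)\bm y\bm y^T+\bm y\bm y^T(\I-\T_S)\big)\Big]\A_g ,
\end{equation}
and the update from $\A=\A^k$ is $\A_g^{k+1}=\A_g^k-\eta\G_g$.

\subsection{Theoretical analysis}
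We first record when the encoder finds the support, then compute $\G_g$, and then turn to descent. The proofs are in the appendices and use no outside results beyond elementary linear algebra.

\textbf{Assumptions.} We work in the setting of \citet{TTT21}.\\
1. \emph{Code norms:} $B_{\min}\le\norm{\bm x_h^*}_2\le B_{\max}$ for $h\in S$.\\
2. \emph{Support:} $|S|\le\gamma$, $p_g=\mathbb P[g\in S]=\Theta(\gamma/\Gamma)$, and $p_{gh}=\mathbb P[g,h\in S]=O(\gamma^2/\Gamma^2)$. Hence
\[
\theta:=\max_{g\ne h}\mathbb P[h\in S\mid g\in S]=O(\gamma/\Gamma).
\]
3. \emph{Covariance:} for $h,v\in S$, the matrix $\E[\bm x_h^*\bm x_v^{*T}\mid S]$ is $\I$ if $h=v$ and $\bm 0$ otherwise. (The original computation also conditions on all of $S$.) Hence $\E[\bm y\bm y^T\mid S]=\Sg_S$.\\
4. \emph{Closeness:} $\norm{\A_h-\A_h^*}_F\le\delta\le1$ for all $h$. Hence $\Delta\le\delta$, because $\D_h=\Q_h(\A_h-\A_h^*)$.

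\textbf{Support recovery.} The first proposition justifies the use of the true support in \eqref{eq:G}. It holds for every sample, so no failure event has to be tracked. It is the original criterion, with the factor $d$ that the normalization of $\mu_B$ requires.

\begin{proposition}[Exact support]
\label{prop:supp}
Let $\Delta\le\delta$ and $\chi=\gamma B_{\max}(d\mu_B+\delta)$. If $\chi\le\lambda<(1-\delta)B_{\min}-\chi$, then $\sigma_\lambda(\A_g^T\bm y)\ne\bm0$ exactly when $g\in S$.
\end{proposition}

\textbf{Descent property.} Fix a group $g$ and abbreviate
\[
p=p_g,\qquad \tau=\tau_g,\qquad c=p\tau(2-\tau),\qquad \M=\M_g,\qquad \Er=\A_g-\A_g^* .
\]

\begin{proposition}[Expected gradient]
\label{prop:grad}
Under Assumptions 2 and 3,
\begin{equation}
\label{eq:formula}
\G_g=p\tau^2\A_g\M\M^T-c\,\A_g^*\M^T+p\tau\R,
\qquad
\norm{\R}_2\le r:=6\theta\max(\norm{\A}_2,\norm{\A^*}_2)^4 .
\end{equation}
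\end{proposition}

Let $\bm a_i,\bm a_i^*,\bm e_i,\bm g_i$ be the $i$-th columns of $\A_g,\A_g^*,\Er,\G_g$. Put
\[
\alpha_i=\bm a_i^{*T}\bm a_i,\qquad
\omega_i=\max_{j\ne i}|\bm a_j^{*T}\bm a_i|,\qquad
\kappa_i=c\alpha_i,\qquad
b_i=c\big(\omega_i\sqrt{d^2+1}+\delta\big)\norm{\Er}_F ,
\]
with $\omega_i=0$ if $d=1$. The subscripts $\min$ and $\max$ denote extremes over $i$. Note that $\alpha_i=1-\frac12\norm{\bm e_i}_2^2\ge\frac12$.

The alignment hypothesis of \citet{TTT21}, with the parameters and the bound on $\bm v_i$ that it takes from their Theorem~1, reads
\begin{equation}
\label{eq:orig}
2\langle\bm g_i,\bm e_i\rangle\ge\kappa_i\norm{\bm e_i}_2^2+\kappa_i^{-1}\norm{\bm g_i}_2^2-\kappa_i^{-1}\norm{\bm v_i}_2^2-\varepsilon,
\qquad \norm{\bm v_i}_2\le b_i .
\end{equation}
After multiplication by $\kappa_i$, the first inequality says that $\norm{\bm g_i-\kappa_i\bm e_i}_2^2\le\norm{\bm v_i}_2^2+\kappa_i\varepsilon$. So \eqref{eq:orig} implies the following weaker condition. We call $\G_g$ \emph{$\varepsilon$-aligned} if
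\begin{equation}
\label{eq:aligned}
\norm{\bm g_i-\kappa_i\bm e_i}_2^2\le2b_i^2+\kappa_i\varepsilon\qquad\text{for all }i\in[d].
\end{equation}

\begin{theorem}[Alignment]
\label{thm:align}
Under Assumptions 2--4, $\G_g$ is $\varepsilon$-aligned with $\varepsilon=4p(\beta+r)^2$, where
\[
\beta=\Big(\norm{\tau\M-(2-\tau)\I}_2-(2-\tau)\delta\norm{\Er}_F\Big)_+ .
\]
\end{theorem}

We come to the main result. Since \eqref{eq:orig} implies \eqref{eq:aligned}, it contains both conclusions of Theorem~2 of \citet{TTT21}.

\begin{theorem}[Convergence to a neighborhood]
\label{thm:main}
Let $0<\eta\le1/(c\alpha_{\max})$ and let $\G_g$ be $\varepsilon$-aligned. Then
\begin{equation}
\label{eq:main}
\norm{\A_g^{k+1}-\A_g^*}_F^2\le(1-\rho)\norm{\A_g^k-\A_g^*}_F^2+\eta d\varepsilon,
\qquad
\rho=\eta c\Big(\alpha_{\min}-\frac{2d(\omega_{\max}\sqrt{d^2+1}+\delta)^2}{\alpha_{\min}}\Big).
\end{equation}
Suppose in addition that $\varepsilon=O((\mu_B+\delta)^2\gamma^5/\Gamma^3)$, $\gamma\le\log n$, $\max(\mu_B,\delta)=O(1/\log n)$, and
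\begin{equation}
\label{eq:norm}
\tau^2\norm{\M}_F^2\le(2-\tau)\big[(3\tau-2)n+(1-\tau)\delta^2\big].
\end{equation}
Then $\eta d\varepsilon=O(d\log^2n/\Gamma^2)$.
\end{theorem}

The two theorems combine into a bound with no alignment hypothesis. If $\tau\ge\frac12$, every admissible learning rate satisfies $\eta\le8/(3p)$, and so
\begin{equation}
\label{eq:uncond}
\norm{\A_g^{k+1}-\A_g^*}_F^2\le(1-\rho)\norm{\A_g^k-\A_g^*}_F^2+11\,d\,(\beta+r)^2 .
\end{equation}
For bounded spectral norms and $\gamma\le\log n$ we have $dr^2=O(d\log^2n/\Gamma^2)$, which is the original error term. The original proof uses \eqref{eq:norm} to argue, in effect, that $\beta=0$. But $\norm{\tau\M-(2-\tau)\I}_2\ge2(1-\tau)$, so $\beta=0$ forces $1-\tau\le\delta^2$, and this does not follow from \eqref{eq:norm}.

The part of the gradient measured by $\beta$ lies in the span of $\A_g$. It stops being an error once we track that span. We do so now, restoring orthonormality after each step.

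\begin{theorem}[Convergence of the subspaces]
\label{thm:sub}
Let $K=200\norm{\A^*}_2^4$ and $2K\theta\le\delta\le1/(2K\gamma)$. Let Assumptions 2 and 3 hold, and impose Assumption 4 on $\A^0$ only. Suppose that $0<\eta\le1/\max_hp_h$ and that all $\tau_h$ lie in $[\frac12,1]$ at every step. For each $g$, take $\A_g^{k+1}$ to be any orthonormal basis of the column space of $\A_g^k-\eta\G_g$. Then this space has dimension $d$, and the value $\Delta_k$ of $\Delta$ at $\A^k$ satisfies
\[
\Delta_k\le\delta,\qquad
\Delta_k\le\Big(1-\frac{\eta}{8}\min_hp_h\Big)^k\delta+2K\theta,\qquad
\min_{\bm O^T\bm O=\I}\norm{\A_g^k\bm O-\A_g^*}_F^2\le2d\Delta_k^2 .
\]
In particular, if $\norm{\A^*}_2=O(1)$ and $\gamma\le\log n$, the last quantity decays geometrically to $O(d\log^2n/\Gamma^2)$.
\end{theorem}

Because $\Delta_k\le\delta$ throughout, any fixed bias in the range of Proposition~\ref{prop:supp} recovers the support at every iteration.

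\textbf{Comparison with prior work.} The statement of Theorem~\ref{thm:main}, the support criterion, and the separation of the diagonal of $\M$ from its other entries are due to \citet{TTT21}. The arguments compare as follows.\\
\textbf{(a)} The main saving is in the gradient. The original proof differentiates entry by entry, estimates several sums over pairs and triples of groups, and expands a Frobenius norm in order to use \eqref{eq:norm}. Here the product rule, inequality \eqref{eq:psd}, and one triangle inequality suffice. Controlling cross-terms by spectral norms goes back to \citet{AGM15} and \citet{NWH19}. Applying Cauchy--Schwarz to the product term removes the need for the third-order support probabilities that \citet{NWH19} and \citet{TTT21} assume.\\
\textbf{(b)} The step from alignment to descent was already short in \citet{AGM15}. Our convexity argument is a rearrangement of theirs, in which no inner product or gradient norm has to be carried.\\
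\textbf{(c)} Theorem~\ref{thm:sub} uses the familiar view that a linear autoencoder learns a subspace and not a basis \citep{BH89,Oja89}. Its proof follows the pattern of the analysis of orthogonal iteration \citep{GVL13}, and its orthonormalization is the block form of the column normalization of \citet{NWH19}.

\section{Validation on explicit models}
\label{sec:examples}
Two examples show that the departures from the original Theorem~1 are needed. In both, $S$ is a uniformly random set of size $\gamma$, all $\tau_h$ equal $\frac34$, $\eta=1/p$, and $n\to\infty$. The learning rate is admissible since $c=\frac{15}{16}p$, and \eqref{eq:norm} holds once $5n\ge9d$. For large $n$, the stated bias lies in the range of Proposition~\ref{prop:supp}.

\subsection{Orthogonal groups}
\textbf{Model.} Take $d=2$, $\gamma=3$, $n=2\Gamma$, and $\A^*=\I$. The active codes are independent and uniform on the circle of radius $\sqrt2$, and $\lambda=\sqrt2/4$. Let $\A_h=\A_h^*\bm O$, where $\bm O$ is a rotation with $\norm{\bm O-\I}_F=\delta=1/\log n$. Here every active group is scaled by exactly $\frac34$, so holding $\tau_h$ fixed involves no approximation.

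\textbf{Results.} Distinct groups are orthogonal, so $\R=\bm0$. As $\M=\bm O^T$, \eqref{eq:formula} gives $\G_g=-\frac38p\A_g$. The update is $\frac{11}8\A_g$, at squared distance at least $2(\frac38)^2$ from $\A_g^*$. On the other hand $\rho\to\frac{15}{16}$, so
\[
(1-\rho)\delta^2+O(d\log^2n/\Gamma^2)=\big(\tfrac1{16}+o(1)\big)\delta^2\longrightarrow0 .
\]
The final conclusion of the original Theorem~2 therefore fails, although all its hypotheses other than alignment hold. By Theorem~\ref{thm:main}, condition \eqref{eq:orig} cannot hold with $\varepsilon=O((\mu_B+\delta)^2\gamma^5/\Gamma^3)$, contrary to Theorem~1 of \citet{TTT21}.\footnote{Their Appendix C evaluates $\norm{\I}_F^2$ as $n$ for the $d\times d$ identity, uses a bound on a squared norm as a bound on the norm, and counts a sum over $[\Gamma]$ as having $\gamma$ terms.}

Normalizing the columns does not help. It returns the update to $\A_g$, and the squared error stays at $\delta^2$ forever. This is why Theorem~\ref{thm:sub} minimizes over $\bm O$.

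\subsection{Equally correlated groups}
\textbf{Model.} Take $d=1$, $\gamma=2$, $n=\Gamma$, independent uniform signs as codes, and $\lambda=\frac14$. Let $\A=\A^*$ have unit columns $\A_h$ whose pairwise inner products all equal $\mu=1/\log n$. Then $\mu_B=\mu$ is small, but $\norm{\A^*}_2^2=1+(\Gamma-1)\mu$ is not bounded.

\textbf{Results.} For $S=\{g,h\}$ we have $\T_S=\tau\Sg_S$ and
\[
\Sg_S\A_g=\A_g+\mu\A_h,\qquad \Sg_S^2\A_g=(1+\mu^2)\A_g+2\mu\A_h .
\]
Let $\bar{\bm a}$ be the mean of the columns other than $\A_g$. Then \eqref{eq:G} gives
\[
\A_g-\eta\G_g=\tfrac18(11-9\mu^2)\A_g-\tfrac34\mu\bar{\bm a}.
\]
This vector has bounded norm, while $\norm{\Q_g\bar{\bm a}}_2^2=\norm{\bar{\bm a}}_2^2-\mu^2\ge\mu-\mu^2$. One step from the exact solution thus gives $\Delta^2=\Omega(\log^{-3}n)$, far above $\log^2n/\Gamma^2$. So the original coherence condition cannot replace the spectral bound, even when only subspaces are compared.

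\section{Conclusions}
We proved the convergence theorem of \citet{TTT21} with its original constants, and replaced the supporting gradient expansion by a single semidefinite estimate. That estimate also gives a correct form of the alignment property and convergence of the learned subspaces. Theorem~\ref{thm:main} applies to any aligned update direction. Theorems~\ref{thm:align} and~\ref{thm:sub} concern the expected gradient \eqref{eq:G} of the original analysis, and we do not claim them for the exact gradient with sample-dependent $\tau_h$.

\newpage
\section*{Appendix A: Support recovery}
\begin{proof}[Proof of Proposition~\ref{prop:supp}]
By \eqref{eq:basic}, each $h\in S\setminus\{g\}$ contributes to $\A_g^T\bm y$ a vector of norm at most $(d\mu_B+\delta)B_{\max}$. If $g\notin S$, this gives $\norm{\A_g^T\bm y}_2\le\chi\le\lambda$. If $g\in S$, there is the further term $\M_g\bm x_g^*$. By \eqref{eq:basic} again, the singular values of $\M_g$ are at least $\sqrt{1-\delta^2}\ge1-\delta$. Hence $\norm{\A_g^T\bm y}_2\ge(1-\delta)B_{\min}-\chi>\lambda$.
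\end{proof}

\section*{Appendix B: The expected gradient}
\begin{proof}[Proof of Proposition~\ref{prop:grad}]
Write $\E_g$ for expectation given $g\in S$. Split $\T_S=\T_{\{g\}}+\T$ and $\Sg_S=\Sg_{\{g\}}+\Sg$, so that $\T$ and $\Sg$ collect the other active groups. Since $\E[\bm y\bm y^T\mid S]=\Sg_S$,
\[
\E_g\big[(\I-\T_S)\bm y\bm y^T\big]=\bm Y+\bm X,
\qquad
\bm Y=(\I-\T_{\{g\}})\Sg_{\{g\}},
\qquad
\bm X=\E_g\big[(\I-\T_{\{g\}})\Sg-\T\Sg_{\{g\}}-\T\Sg\big].
\]
We have $\bm Y\A_g=\A_g^*\M^T-\tau\A_g\M\M^T$ and $\bm Y^T\A_g=(1-\tau)\A_g^*\M^T$. Substitution in \eqref{eq:G} gives the identity in \eqref{eq:formula}, with $\R=-(\bm X+\bm X^T)\A_g$.

Let $\ell\ge1$ and $s\ge0$. We claim that
\begin{equation}
\label{eq:psd}
\T,\Sg\preceq\ell\I\ \text{ for all }S
\quad\text{and}\quad
\E_g\T,\E_g\Sg\preceq s\I
\qquad\Longrightarrow\qquad
\norm{\R}_2\le6\ell s .
\end{equation}
The first two terms of $\bm X$ have norm at most $s$, because $\I-\T_{\{g\}}$ and $\Sg_{\{g\}}$ are deterministic and have norm at most $1$. For the third, $\T$ and $\Sg$ are positive semidefinite, so $\T^2\preceq\ell\T$ and $\Sg^2\preceq\ell\Sg$. For unit vectors $\bm u,\bm w$, Cauchy--Schwarz then gives
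\[
\big|\E_g[\bm u^T\T\Sg\bm w]\big|\le\big(\E_g[\bm u^T\T^2\bm u]\big)^{1/2}\big(\E_g[\bm w^T\Sg^2\bm w]\big)^{1/2}\le\ell s .
\]
Thus $\norm{\bm X}_2\le3\ell s$, which proves \eqref{eq:psd}.

Finally, $\T\preceq\A\A^T$ and $\E_g\T\preceq\theta\A\A^T$, and the same holds for $\Sg$ with $\A^*$ in place of $\A$. Apply \eqref{eq:psd} with $\ell=\max(\norm{\A}_2,\norm{\A^*}_2)^2$ and $s=\theta\ell$.
\end{proof}

\section*{Appendix C: Descent}
\subsection*{Proofs of Theorems 1 and 2}
\begin{proof}[Proof of Theorem~\ref{thm:align}]
Substituting $\A_g^*=\A_g-\Er$ in \eqref{eq:formula} gives
\[
\G_g=c\Er\M^T+p\tau\A_g\big(\tau\M-(2-\tau)\I\big)\M^T+p\tau\R .
\]
The $i$-th column of $\M^T$ has $\alpha_i$ in position $i$, and its other entries form a vector of norm at most $\omega_i\sqrt{d-1}$. Therefore
\[
\norm{\bm g_i-\kappa_i\bm e_i}_2
\le c\,\omega_i\sqrt{d-1}\,\norm{\Er}_F+p\tau\norm{\tau\M-(2-\tau)\I}_2+p\tau r
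\le b_i+p\tau(\beta+r).
\]
The square of the right side is at most $2b_i^2+2p^2\tau^2(\beta+r)^2$. Since $p\tau^2\le c\le2\kappa_i$, this gives \eqref{eq:aligned} with $\varepsilon=4p(\beta+r)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $0<\eta\kappa_i\le1$, the new error in column $i$ is the convex combination
\[
\bm e_i-\eta\bm g_i=(1-\eta\kappa_i)\,\bm e_i+\eta\kappa_i\,(\bm e_i-\bm g_i/\kappa_i).
\]
Convexity of the squared norm and \eqref{eq:aligned} give
\[
\norm{\bm e_i-\eta\bm g_i}_2^2\le(1-\eta\kappa_i)\norm{\bm e_i}_2^2+2\eta b_i^2/\kappa_i+\eta\varepsilon .
\]
Summing over the $d$ columns, with $\kappa_i\ge c\alpha_{\min}$ and $\omega_i\le\omega_{\max}$, gives \eqref{eq:main}.

For the second claim, the bracket in \eqref{eq:norm} is nonnegative, and it is at most $(2\tau-1)n$ because $\delta^2\le n$. Hence $\tau\ge\frac12$ and $c\ge\frac34p$. With $\alpha_{\max}\ge\frac12$ we get $\eta\le8/(3p)=O(\Gamma/\gamma)$, and so
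\[
\eta d\varepsilon=O\big(d(\mu_B+\delta)^2\gamma^4/\Gamma^2\big)=O(d\log^2n/\Gamma^2).\qedhere
\]
\end{proof}

This proof does not need $\A_g^*$ to be orthonormal. Without that property we still have $\alpha_i=1-\bm a_i^T\bm e_i\ge1-\delta$. So $\alpha_{\min}>0$ whenever $\rho$ is defined, and $\alpha_{\max}\ge\frac12$ for large $n$ in the second claim.

\subsection*{Proof of Theorem 3}
\begin{proof}
Suppose that $\Delta=\Delta_k\le\delta$, which holds for $k=0$. Then $\gamma\Delta^2\le1$ and $K\gamma\Delta\le\frac12$. Fix $g$, and put $L=\norm{\A^*}_2\ge1$.

We first bound $\R$ without reference to $\norm{\A}_2$. Squaring the inequality in \eqref{eq:basic} and summing over $S\setminus\{g\}$ gives $\T\preceq2\Sg+2\gamma\Delta^2\I$, in the notation of Appendix B. So \eqref{eq:psd} applies with $\ell=4L^2$ and $s=2L^2(\theta+\gamma\Delta^2)$. Let $u=\eta p\tau^2\in[\eta p/4,1]$. As $\tau\ge\frac12$,
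\[
\zeta:=\eta p\tau\norm{\R}_2\le96L^4u(\theta+\gamma\Delta^2)\le\delta/2<1 .
\]

Now let $\W=\A_g-\eta\G_g$. By \eqref{eq:formula} and \eqref{eq:basic},
\begin{align*}
\Q_g\W&=(1-u)\D_g+u\D_g\D_g^T\D_g-\eta p\tau\Q_g\R,\\
\A_g^T\W&=\I+2\eta p\tau(1-\tau)\M\M^T-\eta p\tau\A_g^T\R .
\end{align*}
The second identity gives $\norm{\W\bm w}_2\ge\bm w^T\A_g^T\W\bm w\ge1-\zeta$ for unit vectors $\bm w$. Thus $\W$ has rank $d$, and $\A_g^{k+1}=\W\bm Z$ with $\norm{\bm Z}_2\le(1-\zeta)^{-1}$. It follows that $(1-\zeta)\norm{\Q_g\A_g^{k+1}}_2\le\norm{\Q_g\W}_2$. Using $\norm{\Q_g\A_g^{k+1}}_2\le1$ and the first identity, we obtain
\begin{align*}
\norm{\Q_g\A_g^{k+1}}_2
&\le(1-u)\Delta+u\Delta^3+2\zeta\\
&\le(1-u)\Delta+uK(\theta+\gamma\Delta^2)
\le\Big(1-\frac u2\Big)\Delta+\frac u2\cdot2K\theta .
\end{align*}
The right side is a convex combination of two numbers that are at most $\delta$. Hence $\Delta_{k+1}\le\delta$, and the induction continues. Subtracting $2K\theta$ and maximizing over $g$ gives
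\[
(\Delta_{k+1}-2K\theta)_+\le\Big(1-\frac\eta8\min_hp_h\Big)(\Delta_k-2K\theta)_+ ,
\]
which yields the geometric bound.

Finally, take a singular value decomposition $\M=\bm U\operatorname{diag}(s_i)\bm V^T$ and set $\bm O=\bm U\bm V^T$. Since $0\le s_i\le1$, \eqref{eq:basic} gives
\[
\norm{\A_g\bm O-\A_g^*}_F^2=2\sum_{i=1}^d(1-s_i)\le2\sum_{i=1}^d(1-s_i^2)\le2d\Delta^2 .
\]
The limit superior of the right side is at most $8dK^2\theta^2$. This is $O(d\log^2n/\Gamma^2)$ when $L=O(1)$ and $\gamma\le\log n$.
\end{proof}

\end{document}
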